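# Bayesian Reconstruction of Missing Observations with an Overestimated Interaction

Claude

*Autonomous unpublished manuscript*

**abstract:** On a fully connected graph, Bayesian reconstruction with a Gaussian Markov random field tolerates an overestimated interaction much better than an underestimated one. We determine how much of this asymmetry survives on arbitrary networks when vertices are missing independently with probability $p$. Overestimation by a factor $r$ multiplies the mean square error by $O(\sqrt r)$, whereas underestimation can cost an almost linear factor. We find the worst cost of overestimation, up to universal constants, as a function of $r$, $p$, and the maximum degree. As $r\to\infty$, it saturates at order $(1-p)^{-2/3}$ for general graphs and $(1-p)^{-1/3}$ for bounded degree, with a sharp logarithmic correction for planar road maps. These bounds fail if the missing set is chosen adversarially.

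## 1 Introduction

Missing data on a network are often filled in by the conditional mean of a Gaussian Markov random field. The result depends on the strength of the interaction between neighbors, which is rarely known exactly. Kataoka, Yasuda, and Tanaka [1] examined this dependence for the traffic model of reference [2]. Their mean-field calculation showed that an interaction that is too strong does little harm, while one that is too weak does a great deal. That calculation replaces the road network by a complete graph. We ask how much harm an overestimated interaction can do on an arbitrary network.

A similar asymmetry appears in simulations of kriging with a wrong range parameter [3]. The asymptotic theory of misspecified kriging [4, 5] concerns observations that become dense in a fixed domain, and learning curves have been studied on random graph ensembles [6]. The best bound known to us that applies to every network is Cleveland's [7]. If the true and assumed covariances satisfy $aC\preceq C_0\preceq arC$ for some $a>0$, the mean square error is multiplied by at most $(1+r)^2/4r$. This bound grows linearly, and it does not distinguish overestimation from underestimation.

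We first show that, for a random missing set, the cost of overestimation is $O(\sqrt r)$ and stays bounded as $r\to\infty$. This limit is harmonic interpolation, also known as label propagation [8]. We then construct networks that attain our bounds.

Section 2 defines the problem, and section 3 states the results. The upper bounds are derived in section 4. Section 5 gives the matching networks and treats road maps, and section 6 concludes. Two technical estimates are proved in the appendices.

## 2 Scheme of Reconstruction with a Mismatched Interaction

### 2.1 Prior Model and Reconstruction Model

Let $G$ be a finite simple graph with vertex set $V$, $n=|V|$, degrees $d_i\le\Delta$, and Laplacian $L$. Errors add over components, so we assume that $G$ is connected and $n\ge2$. As in reference [1], the prior and the reconstruction model are

$$P_{\rm prior}(x)\propto e^{h^\top x-\frac12x^\top Qx},\qquad P_{\rm model}(x)\propto e^{\beta^\top x-\frac12x^\top Q_0x},\tag{1}$$

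where $Q=\xi+JL$, $Q_0=\xi_0+J_0L$, and $\xi,J,\xi_0,J_0>0$.

Each vertex belongs to the missing set $M$ with probability $p\in(0,1)$, independently of the other vertices and of $x$. We put $O=V\setminus M$. The reconstruction $x_M^*$ is the conditional mean of $x_M$ given $x_O$ under $P_{\rm model}$. Let $E$ be the expectation of $\sum_{i\in M}(x_i-x_i^*)^2$ over $x$ and $M$, and let $E_{\min}$ be its value when the model is correct. We study the inflation factor $\Lambda:=E/E_{\min}$ in terms of

$$\kappa=\frac\xi J,\quad s=\frac{\xi_0}{J_0},\quad r=\frac\kappa s,\quad q=1-p,\quad N=\frac1q,\quad D=\min\{\Delta,N\}.\tag{2}$$

When $\xi_0=\xi$, we have $r=J_0/J$.

To isolate the error in the interaction, we assume that the two distributions in (1) have the same mean. Reference [1] instead varies $J_0$ with $\xi_0=\xi$ and $\beta=h$, where the $h_i$ are i.i.d. with variance $\sigma_h^2$. For $J_0\ge J$, the averaged error in that setting lies between $E$ and $(1+\sigma_h^2/\xi)E$. To see this, note that the error vector is $((Q_0)_{MM})^{-1}(Q_0x-h)_M$ and that

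$$Q_0x-h=Q_0(x-Q^{-1}h)+(Q_0-Q)Q^{-1}h .$$

The two terms are independent, and the second is centered because $L\mathbf 1=0$. Its covariance is $\sigma_h^2(Q_0-Q)^2Q^{-2}$, which is at most $\sigma_h^2/\xi$ times the covariance $Q_0^2Q^{-1}$ of the first.

From now on, we subtract the common mean and rescale so that $J=1$.

### 2.2 Representation of the Error using Random Walks

We write $\mathcal L(f)=f^\top Lf$, $C=(\kappa+L)^{-1}$, and $c_i=C_{ii}$. The number of observed neighbors of $i$ is $b_i$, and $\mathbb E$ denotes the average over $M$. For $\sigma>0$, put

$$\Gamma_\sigma=(\sigma+L_{MM})^{-1},\qquad H_\sigma=-\Gamma_\sigma L_{MO}.$$

Then $x_M^*=H_sx_O$, while the true conditional mean and covariance are $H_\kappa x_O$ and $\Gamma_\kappa$. If $\nu_i$ is row $i$ of $H_s-H_\kappa$, extended by zero, we have

$$E_{\min}=\mathbb E\operatorname{tr}\Gamma_\kappa,\qquad E-E_{\min}=\mathbb E\sum_{i\in M}\nu_i^\top C\nu_i.\tag{3}$$

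Let $X_t$ be the walk that crosses each incident edge at rate one, with expectation $\mathbf E_i$ when started at $i$. Let $\tau$ and $\tau_j$ be its hitting times of $O$ and $j$. We use standard facts about this walk and electrical networks [9]. In particular,

$$H_\sigma(i,j)=\mathbf E_i[e^{-\sigma\tau};X_\tau=j],\qquad C_{ij}=c_j\,\mathbf E_ie^{-\kappa\tau_j},\qquad \sum_iC_{ij}=\frac1\kappa.\tag{4}$$

For $r\ge1$, the vector $\nu_i$ is nonnegative with total mass at most one. Since $C_{jk}\le(c_j+c_k)/2$, equation (3) gives

$$E-E_{\min}\le\mathbb E\sum_{i\in M}\mathbf E_i\big[(e^{-s\tau}-e^{-\kappa\tau})\,c_{X_\tau}\big],\tag{5}$$

where the event $O=\emptyset$ contributes zero.

For a positive definite matrix $A$,

$$\mu^\top A^{-1}\mu=\max_{f\ne0}\frac{(\mu^\top f)^2}{f^\top Af}.\tag{6}$$

The effective resistance $R(i,j)$ is a metric, bounded by the graph distance, and $(f(i)-f(j))^2\le R(i,j)\mathcal L(f)$. Equation (6) therefore yields

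$$\frac1{\kappa+d_i}\le\Gamma_\kappa(i,i)\le c_i,\qquad \Gamma_\sigma(i,i)\le\min\Big\{\frac1{b_i},\ \min_{j\in O}R(i,j)\Big\},\qquad E_{\min}\ge\sum_i\frac p{\kappa+d_i}.\tag{7}$$

Comparing $f(i)$ with the mean of $f$ on a set $U$ and applying the Cauchy–Schwarz inequality, we also obtain

$$c_i\le\frac1{\kappa|U|}+\max_{u\in U}R(i,u).\tag{8}$$

Put $\gamma=\max\{\kappa,\sqrt\kappa\}$. Taking for $U$ the $\lceil1/\gamma\rceil$ vertices nearest to $i$, or all of $V$, gives

$$c_i\le\frac2\gamma\quad\text{if }n\ge\frac1\gamma,\qquad\qquad \frac1{\kappa n}\le c_i\le\frac2{\kappa n}\quad\text{if }n<\frac1\gamma.\tag{9}$$

The lower bound in (9) follows from (6) with $f=\mathbf 1$.

## 3 Overview of the Worst-case Performance

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants only. Our main result is that, for all integers $\Delta\ge4$, all $p\in(0,1)$, and all $r\ge1$,

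$$\boxed{\ \sup_{G,\kappa}\Lambda\ \asymp\ \Phi:=\min\Big\{r^{1/2},\ \max\big\{(rD)^{1/4},(rDN)^{1/6}\big\},\ (DN)^{1/3}\Big\}.\ }\tag{10}$$

The supremum runs over all $\kappa>0$ and all graphs, of any size, with maximum degree at most $\Delta$. The two extreme cases are

$$\Phi\asymp\min\{r^{1/2},(rN)^{1/6},N^{1/3}\}\quad(\Delta=4),\qquad \Phi=\min\{r^{1/2},(rN)^{1/4},N^{2/3}\}\quad(\Delta\ge N).$$

By a *road map* we mean a connected simple planar graph in which at most four roads meet at each junction. Following reference [1], the vertices of $G$ are the roads, and two roads are adjacent when they share a junction. For these graphs,

$$\sup_{\text{road maps},\ \kappa,\ r\ge1}\Lambda\ \asymp\ \Big(\frac N{\log(2N)}\Big)^{1/3}.\tag{11}$$

Underestimation behaves differently. For every $p\in(0,1)$ and $r<1$, already on cubic graphs,

$$\sup_{G,\kappa}\Lambda\ \gtrsim\ \frac1{r\log(2/r)}.\tag{12}$$

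Finally, the randomness of $M$ is essential. If $M$ is a fixed set, then for $r\ge1$ and maximum degree four,

$$\sup_{G,\kappa,M}\Lambda\ \asymp\ r.\tag{13}$$

## 4 A Random Walk Analysis of the Reconstruction Error

In this section, $r\ge1$. We define

$$B(s):=\mathbb E[\operatorname{tr}\Gamma_s;\ O\ne\emptyset].$$

### 4.1 Bound by a Geometric Mean

The quantity $\omega_j:=1/(\kappa c_j)$ measures how many vertices are strongly correlated with $j$. By (4), the function $g(i)=C_{ij}/c_j$ is nonnegative and has sum $\omega_j$. It also satisfies $g(j)=1$ and $g^\top(\kappa+L)g=1/c_j$.

Hence $f=(2g-1)_+$ is supported on at most $2\omega_j$ vertices, with $f(j)=1$ and $f^\top(\kappa+L)f\le4/c_j$. When its support is entirely missing, (6) gives $\Gamma_\kappa(j,j)\ge c_j/4$. Thus

$$\sum_jc_j\,p^{2\omega_j}\le4E_{\min}.\tag{14}$$

Let $Z$ be the number of distinct vertices visited before time $\tau$. For every $M\ne V$ and $\sigma>0$,

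$$\sum_{i\in M}\mathbf E_i\Big[\frac{\min\{\tau,1/\sigma\}}Z\Big]\le14\operatorname{tr}\Gamma_\sigma\tag{15}$$

(see appendix A). We fix $\theta>0$ and divide the paths in (5) according to whether

$$Z\le(2+\theta\kappa\tau)\,\omega_{X_\tau}.\tag{16}$$

When (16) holds, $c_{X_\tau}\le(2/\kappa+\theta\tau)/Z$. The integrand of (5) is then at most

$$\frac{2\min\{\tau,1/\kappa\}+\theta\min\{\tau,1/s\}}Z .$$

By (15), these paths contribute at most $28E_{\min}+14\theta B(s)$.

For the other paths, we average over $M$ first, as in the classical problem of a walk among random traps. Fix $j\ne i$, and let $Z_j$ count the distinct vertices visited before $\tau_j$. Given the path, the event $\{i\in M,\ X_\tau=j\}$ has probability $qp^{Z_j}$. If $Z_j>(2+\theta\kappa\tau_j)\omega_j$, then

$$p^{Z_j}\le p^{2\omega_j}e^{-\sigma_j\tau_j},\qquad \sigma_j:=q\theta\kappa\omega_j .$$

Since $e^{-s\tau}-e^{-\kappa\tau}\le1-e^{-\kappa\tau}$, these paths contribute at most

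$$\sum_jq\,c_j\,p^{2\omega_j}\big(\phi_j(\sigma_j)-\phi_j(\sigma_j+\kappa)\big),\qquad \phi_j(\sigma):=\sum_i\mathbf E_ie^{-\sigma\tau_j}.\tag{17}$$

The function $\phi_j$ is decreasing. By (4), $\sigma\phi_j(\sigma)=1/[(\sigma+L)^{-1}]_{jj}$ is increasing, and $\phi_j(\kappa)=\omega_j$. Therefore

$$\phi_j(\sigma_j)-\phi_j(\sigma_j+\kappa)\le\frac\kappa{\sigma_j}\phi_j(\sigma_j+\kappa)\le\frac{\kappa\omega_j}{\sigma_j}=\frac1{q\theta}.$$

By (14), the sum (17) is at most $4E_{\min}/\theta$. Adding the two contributions and optimizing $\theta$, we obtain

$$E\le29E_{\min}+15\sqrt{E_{\min}B(s)}.\tag{18}$$

Because $\Gamma_s\preceq r\Gamma_\kappa$, it follows that

$$\Lambda\le29+15\sqrt r.\tag{19}$$

### 4.2 Bounds using the Prior Variances

Fix $M$ and $i\in M$, and put $a_i=1-\mathbf E_ie^{-\kappa\tau}$. The mass of $\nu_i$ is at most $a_i$, so $\nu_i^\top C\nu_i\le a_i^2\max_jc_j$. Since $C_{ji}\le c_i$ by (4),

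$$\Gamma_\kappa(i,i)=c_i-\sum_{j\in O}H_\kappa(i,j)C_{ji}\ge a_ic_i .$$

Equations (3), (7), and (9) now give

$$\Lambda\le1+\frac{\max_jc_j}{\min_jc_j}\le3+\frac{2\Delta}\gamma.\tag{20}$$

In particular, $\Lambda\le2$ on every vertex-transitive graph, in analogy with the nearest neighbor bound of Cover and Hart [10].

For $\kappa\ge1$, we can replace $\Delta$ by $N$. Keeping only the terms at $j$ and its neighbors gives $f^\top(\kappa+L)f\ge(\kappa+d_j/2)f(j)^2$. Thus $c_j\le\min\{1/\kappa,\,2/(\kappa+d_j)\}$. By (5),

$$E-E_{\min}\le\mathbb E\sum_{i\in M,\,j\in O}H_s(i,j)c_j .$$

We divide the pairs $(i,j)$ into three classes.

1. Pairs with $d_j\ge d_i$ contribute at most $2E_{\min}$, by (7).

2. By Chebyshev's inequality, $b_i<qd_i/2$ has probability at most $\min\{1,4N/d_i\}\le(\kappa+4N)/(\kappa+d_i)$. This event is independent of $i\in M$. Such pairs contribute at most $(1+4N/\kappa)E_{\min}$.

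3. The remaining pairs satisfy $1\le2Nb_i/d_j$. Since $\Gamma_sb_M=H_s\mathbf1\le\mathbf1$,
$$\sum_{i\in M}b_iH_s(i,j)=\sum_{u\in M,\,u\sim j}(\Gamma_sb_M)_u\le\#\{u\in M:u\sim j\}.$$
These pairs contribute at most $\sum_jc_j(2N/d_j)\,pqd_j\le4E_{\min}$.

Hence $\Lambda\le8+4N/\kappa$. Together with (20), this gives

$$\Lambda\lesssim1+D/\gamma\qquad\text{if }\kappa\ge1\text{ or }D=\Delta.\tag{21}$$

### 4.3 Bound using Tours of the Network

We estimate $B(s)$ by arranging the vertices along a cycle. A similar device is used in online prediction on graphs [11].

An *$(\eta,\Sigma)$-tour* is a cyclic ordering of $V$ whose steps have nonnegative lengths with sum at most $\Sigma$, such that $R(i,j)$ is at most $\eta$ plus the length of the arc from $i$ to $j$. We use two tours.

Coppersmith, Feige, and Shearer [12] proved that a connected simple graph with $e$ edges has a cyclic ordering whose successive expected hitting times, for the discrete-time walk, sum to $O(e\sum_i1/d_i)$. This sum is unchanged when the cycle is reversed, so by the commute time identity it equals $e$ times the sum of the successive resistances. Hence there is a tour with

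$$\eta=0,\qquad \Sigma\lesssim\sum_i1/d_i.\tag{22}$$

For $\kappa\le1$, appendix B constructs a tour with

$$\eta=2/\gamma,\qquad\Sigma\lesssim\gamma\operatorname{tr}C.\tag{23}$$

Fix a tour and $\epsilon\in[0,1]$, and put $t=\min\{N,1/\epsilon\}$. Let $W=\{i\in M:b_i=0\}$. Form $F\subseteq W$ by selecting each element independently with probability $\epsilon$. By eigenvalue interlacing, removing $F$ from $M$ decreases $\operatorname{tr}\Gamma_s$ by at most $|F|/s$. If $i^+$ is the first element of $O\cup F$ after $i$ on the tour, (7) gives, for $O\ne\emptyset$,

$$\operatorname{tr}\Gamma_s\le\frac{|F|}s+\sum_{i\in M\setminus W}\frac1{b_i}+\sum_{i\in W\setminus F}R(i,i^+).$$

Consider the number of arcs from $i\in W\setminus F$ to $i^+$ that contain a given step. Their starting points lie in the run of missing vertices preceding that step, whose expected length is at most $pN$. Going backward from the step, they also come before the first element of $F$, so their expected number is at most $1/\epsilon$. We have $\min\{pN,1/\epsilon\}\le2pt$, because either $p\ge1/2$ or $N\le2$.

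Next, $\mathbb E[1/(1+b_i)]\le N/(1+d_i)$ for the binomial variable $b_i$. By (7),

$$\mathbb E\sum_{i\in M}\frac1{\max\{1,b_i\}}\le p\sum_i\min\Big\{1,\frac{2N}{1+d_i}\Big\}\le(\kappa+2D)E_{\min}.$$

Consequently, for every $s>0$,

$$B(s)\le(1+\eta+\epsilon/s)(\kappa+2D)E_{\min}+2pt\Sigma.\tag{24}$$

For tour (22), equation (7) gives $p\Sigma\lesssim(1+\kappa)E_{\min}$. For tour (23), interlacing gives $\operatorname{tr}C\le E_{\min}+qn/\kappa$, and (7) gives $pn\le(1+\Delta)E_{\min}$. Thus $pt\Sigma\lesssim(t\gamma+\Delta/\gamma)E_{\min}$.

We use (22) when $1\le\kappa\le D$, and (23) when $\kappa\le1$ and $D=\Delta$. In both cases, the choices $\epsilon=0$ and $\epsilon=\min\{1,\sqrt{s\gamma/D}\}$ lead to

$$\frac{B(s)}{E_{\min}}\lesssim D+\frac D\gamma+\min\Big\{N\gamma,\sqrt{\frac{D\gamma}s}\Big\}.\tag{25}$$

### 4.4 Combination of the Bounds

In view of (19), the upper bound in (10) requires $\Lambda^3\lesssim DN$, together with either $\Lambda^4\lesssim rD$ or $\Lambda^6\lesssim rDN$. By (18), $\Lambda^2\lesssim1+B(s)/E_{\min}$. There are four cases.

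If $\kappa\ge D$, then $\Lambda\lesssim1$ by (21).

If $1\le\kappa\le D$, then (25) gives $\Lambda^2\lesssim N\kappa$, and (21) gives $\Lambda\lesssim D/\kappa$. Thus $\Lambda^3\lesssim DN$. By (19) and (25), we also have $\Lambda^2\lesssim\min\{r,D+\sqrt{Dr}\}\lesssim\sqrt{Dr}$.

If $\kappa<1$ and $D=N$, we use (22) and (24) with $\epsilon=0$. Together with (19), they give $\Lambda^2\lesssim\min\{r,N\}$. This implies $\Lambda^3\lesssim DN$ and $\Lambda^4\lesssim rD$.

If $\kappa<1$ and $D=\Delta$, then

$$\Lambda^2\lesssim\sqrt{DN}\qquad\text{or}\qquad\Lambda^2\lesssim\min\{N\gamma,\sqrt{Dr/\gamma}\}.\tag{26}$$

For $\kappa\ge D/N$, this follows directly from (25). For smaller $\kappa$, apply (25) at $D/N$ with the same $s$, and use that $E_{\min}$ is decreasing in $\kappa$. This gives the first alternative.

The first alternative and (19) imply $\Lambda^3\lesssim DN$ and $\Lambda^6\lesssim rDN$. The second and (21) imply $\Lambda^3\lesssim(N\gamma)(D/\gamma)=DN$ and $\Lambda^6\lesssim(N\gamma)(Dr/\gamma)=rDN$. This proves the upper bound in (10).

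## 5 Networks Attaining the Worst-case Performance

### 5.1 Construction using Towns and a Hub

We build a network in which the model copies one observation of large variance into many unobserved regions of small variance. Let an integer $K\ge1$ and a real number $0<w\le N$ satisfy

$$w\le K^2,\qquad K^3\le wN,\qquad r\ge\max\Big\{K^2,\min\Big\{\frac{K^4}w,\frac{K^6}{wN}\Big\}\Big\}.\tag{27}$$

Suppose that $T$ is a connected graph with between $4N$ and $O(N)$ vertices, in which all resistances are $O(1/w)$. We construct a graph with $\Lambda\gtrsim K$. Since $\Lambda\ge1$, we may assume that $K$ exceeds any fixed constant. Then so does $N$, because $K^3\le N^2$. Put

$$v=\frac Kw,\qquad\kappa=\max\Big\{\frac wN,\min\Big\{\frac{K^2}N,\frac{K^4}{N^2}\Big\}\Big\}.$$

Then $\gamma=\max\{\sqrt{w/N},K^2/N\}$, and (27) implies

$$v\le N,\qquad vK\ge1,\qquad vK^2\le N,\qquad v\gamma\le1,\qquad sNvK\le1.\tag{28}$$

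Take $K+1$ copies of $T$. We call one the *hub* and the others *towns*.

Attach to the hub $\lceil N/\lceil v\rceil\rceil$ *antennas*. Each is a path of $\lceil v\rceil$ new vertices whose first vertex is adjacent to $\lceil1/v\rceil$ hub vertices. These attaching edges form a regular bipartite graph between the first vertices and equally many hub vertices. The antennas contain between $N$ and $3N$ vertices in total.

All resistances within the hub and the antennas are at most $A_1v$, for a constant $A_1$. For $v\ge1$, this is the triangle inequality. For $v<1$, the value of a function $f$ at an antenna differs from its mean over the neighbors by at most $\sqrt{v\mathcal L(f)}$, and we then use the resistance bound in $T$.

Set $A=8A_1$. Join each town to its own unused hub vertex by a path of $\ell=\lceil AvK\rceil$ edges, called a *link*. Let $U$ be the set of vertices outside the towns. By (28), $|U|\lesssim N$.

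We first bound $E_{\min}\le\sum_ic_i$. By (8), $c_i\lesssim1/w$ in the towns, and $c_i\lesssim v$ in the hub and antennas. By (9), each of the $O(vK^2)$ link vertices has $c_i\le2/\gamma\le2N/K^2$. Hence

$$E_{\min}\lesssim Nv.\tag{29}$$

For each antenna, define a function equal to $k/\lceil v\rceil$ at its $k$th vertex and zero outside it. Let $\mathcal A$ be the event that $U$ contains exactly one observed vertex $j$, and that $j$ lies on an antenna whose function $f$ has $f(j)\ge1/2$. This event has probability at least $(N/2)qp^{|U|}\gtrsim1$.

On $\mathcal A$, let $u$ minimize $u^\top(s+L)u$ subject to $u(j)=1$ and $u=0$ on $O\setminus\{j\}$. Then $u(i)=H_s(i,j)$ for $i\in M$. Compare $u$ with the function that is one on the hub and antennas, linear on the links, and zero on the towns. For large $K$, (28) gives

$$\mathcal L(u)\le\frac K\ell+s|U|\le\frac2{Av}.$$

At every hub vertex $z$, it follows that $(1-u(z))^2\le A_1v\,\mathcal L(u)\le1/4$. Thus $u(z)\ge1/2$.

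Let $i$ lie in an entirely missing town whose link ends at the hub vertex $z$. If $S$ consists of that town and the interior of its link, then

$$\mathbf E_i\tau_z=\sum_{y\in S}(L_{SS}^{-1})_{iy}\le|S|\,R(i,z)\lesssim NvK\le\frac1s.\tag{30}$$

Jensen's inequality gives $H_s(i,j)=u(z)\,\mathbf E_ie^{-s\tau_z}\gtrsim1$.

Write $x_i-x_i^*=\mu^\top x$. The antenna function satisfies $\mu^\top f=-H_s(i,j)f(j)$. Since $v\gamma\le1$, it also satisfies $f^\top(\kappa+L)f\le3/v$. By (6), the error at $i$ has variance $\gtrsim v$.

Each town is entirely missing with probability $\gtrsim1$, independently of $\mathcal A$. Hence $E\gtrsim KNv$, and (29) gives

$$\Lambda\gtrsim K.\tag{31}$$

To deduce (10), we may assume $\Phi\ge2$. Take

$$K=\lfloor\Phi/2\rfloor,\qquad w_0=\max\{1,\lfloor D/4\rfloor\},\qquad w=\min\{w_0,K^2\}.$$

If $w=w_0$, condition (27) follows from $w_0\ge D/8$. If $w=K^2$, it follows from $K^2\le r$ and $K\le w_0\le N$.

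Cubic graphs with a spectral gap bounded below exist in every even order at least four, by reference [13] and Cheeger's inequality. Take one with $2\lceil2N/w\rceil$ vertices. Replace each vertex by $w$ copies and each edge by a complete bipartite graph. The resulting graph $T$ has between $4N$ and $6N$ vertices, degree $3w$, and spectral gap $\gtrsim w$, so its resistances are $O(1/w)$. The whole network has maximum degree at most $4w\le\Delta$. This completes the proof of (10).

### 5.2 Results for Planar Road Maps

Graphs of road maps have degree at most six. By (10), it suffices to prove (11) for large $N$.

For the lower bound, take a square grid of side $\lceil2\sqrt N\rceil$. Subdivide each street and attach a dead-end road at its midpoint, pointing outward on the boundary. Let $T$ be the graph of this map.

Resistances in the grid are $O(\log N)$ [14]. The same holds in $T$: choose one road at each grid junction, join the roads chosen at adjacent junctions by paths of bounded length and bounded overlap, and note that every road is within bounded distance of a chosen one.

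Use section 5.1 with $w=1/\log N$, $K=\lfloor(wN)^{1/3}\rfloor$, and $r$ large enough for (27). Here $v\ge1$, so the antennas are obtained by extending dead ends. The links are chains of roads between outward dead ends, of which the hub has more than $K$. The result is a road map, and (31) proves the lower bound in (11).

For the upper bound, we use the theorem of Kelner, Lee, Price, and Teng [15]: the $k$th smallest Laplacian eigenvalue of a bounded-degree planar graph on $m$ vertices is $O(k/m)$. We apply it to the map $P$, for which $m\asymp n$. A function $f$ on junctions defines a function $\tilde f(ab)=f(a)+f(b)$ on roads, with

$$\|\tilde f\|^2\ge2\|f\|^2-\mathcal L_P(f),\qquad\mathcal L(\tilde f)\le8\mathcal L_P(f).$$

Hence $\lambda_k(G)\le8\lambda_k(P)$ whenever $\lambda_k(P)\le1$. For all other $k$, we have $k\gtrsim n$ and $\lambda_k(G)\le12$. Thus $\lambda_k(G)\lesssim k/n$ for every $k$.

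We may assume that $\Lambda$ exceeds a large constant times $N^{1/4}$, since otherwise there is nothing to prove. Then (20) gives $\kappa\le N^{-1/2}$, and (9) and (20) give $n\ge1/\gamma$. The first alternative in (26) is excluded, so $\Lambda^2\lesssim N\gamma$. Also, (7) and (18) give $\Lambda^2\lesssim n$, so $n\ge N^{1/2}$.

With probability at least $1/2$, we have $|O|\le nN^{-1/2}$. Interlacing then yields

$$E_{\min}\ge\frac12\sum_{k>nN^{-1/2}}\frac1{\kappa+\lambda_k(G)}\gtrsim n\log N .$$

By (5) and (9), $E-E_{\min}\le2n/\gamma$, and so $\Lambda\lesssim1/(\gamma\log N)$. Multiplying by $\Lambda^2\lesssim N\gamma$ gives $\Lambda^3\lesssim N/\log N$. This proves (11).

### 5.3 Results for Underestimation and for Fixed Missing Sets

Let $r<1$. Take a cubic expander with $n\asymp N\log(2/r)$ and $n-1\ge N\log(1/r)$, and put $s=q$ and $\kappa=rq$. Its resistances are bounded, so (7) and (8) give $E_{\min}\lesssim pn+p^n/\kappa\lesssim pn$.

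The coefficients of the linear form $x_i-x_i^*$ have sum $e_i=s(\Gamma_s\mathbf1)_i$. Two applications of (6), with constant test functions, give

$$E\ge\frac1{\kappa n}\mathbb E\sum_{i\in M}e_i^2,\qquad\sum_{i\in M}e_i\ge\frac{s|M|^2}{s|M|+\sum_{i\in M}b_i}.$$

The last denominator has mean $4pqn$. The Cauchy–Schwarz inequality gives $\mathbb E\sum e_i\ge pn/4$, and then $\mathbb E\sum e_i^2\ge pn/16$. Thus $E\ge pN/(16r)$, which proves (12).

Now let $r\ge1$, $\ell=\lceil r\rceil$, and $\kappa=\ell^{-2}$. Attach a path of $\ell$ edges to a cubic expander with $4\ell^2$ vertices, and observe only the free end $j$. By (8) and (9), the optimal total error is $O(\ell^2)$.

As in (30), $\mathbf E_i\tau_j\lesssim\ell^3\lesssim1/s$, so $H_s(i,j)\gtrsim1$. The function $f$ that vanishes on the expander and rises linearly to one along the path has $f^\top(\kappa+L)f\le2/\ell$. By (6), the error at each expander vertex has variance $\gtrsim\ell$. The total error is therefore $\gtrsim\ell^3$. This proves the lower bound in (13), and the upper bound is Cleveland's [7].

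## 6 Conclusion

The asymmetry observed in reference [1] persists in the worst case over all networks. At a fixed missing rate, the cost of overestimating the interaction is bounded uniformly over networks and parameters, while the cost of underestimating it is unbounded. Equations (10) and (11) give the exact order of the former. Equation (13) shows that this protection comes from the randomness of the missing set.

Our constants are not optimized, so the improvement over Cleveland's bound concerns the order of growth and need not be numerically useful for moderate $r$. For underestimation at a fixed missing rate, a logarithmic gap remains between (12) and Cleveland's bound. Noisy observations and correlated sensor failures are left for future work.

## Appendix A: Estimate for the Number of Visited Vertices

We prove (15), starting from the standard comparison between the range of a walk and its self-intersections. Put $Y=\min\{\tau,1/\sigma\}$. The Cauchy–Schwarz inequality for the occupation times up to $Y/2$ gives

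$$\frac{Y^2}4\le2Z\iint_{t_1,t_2>0,\ t_1+t_2<Y/2}\mathbf1\{X_{t_1}=X_{t_1+t_2}\}\,dt_1dt_2 .$$

On this domain, $Y'=\min\{\tau-t_1-t_2,1/\sigma\}$ satisfies $t_1<Y/2\le Y'\le Y$. Moreover, $t_2<1/(2\sigma)$. Therefore

$$\frac YZ\le8\sqrt e\int_0^\infty\!\!\int_0^\infty e^{-\sigma t_2}\,\mathbf1\{X_{t_1}=X_{t_1+t_2},\ t_1+t_2<\tau\}\,\frac{\mathbf1\{t_1<Y'\}}{Y'}\,dt_1dt_2 .$$

Let $P_t=e^{-tL_{MM}}$ be the transition kernel of the walk killed on $O$. By the Markov property, the left side of (15) is at most

$$8\sqrt e\sum_{u\in M}\int_0^\infty\!\!\int_0^\infty\Big(\sum_{i\in M}P_{t_1}(i,u)\Big)e^{-\sigma t_2}P_{t_2}(u,u)\,\mathbf E_u\Big[\frac{\mathbf1\{t_1<Y\}}Y\Big]dt_1dt_2 .$$

By symmetry of $P_t$, the sum over $i$ is at most one. The remaining integral over $t_1$ equals one, and the integral over $t_2$ equals $\Gamma_\sigma(u,u)$. Since $8\sqrt e<14$, equation (15) follows.

## Appendix B: Construction of the Second Tour

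Let $\kappa\le1$ and $\rho=1/\gamma=\kappa^{-1/2}$. Choose a maximal set $S$ of vertices with pairwise resistances at least $\rho$, and put $k=|S|$. Assign each vertex to a point of $S$ at resistance less than $\rho$. This partitions $V$ into cells centered at the points of $S$.

The centers of two cells joined by an edge are at resistance at most $3\rho$. A depth-first traversal of a spanning tree of the cells therefore orders the centers cyclically, with total resistance at most $6\rho(k-1)$.

List the vertices cell by cell in this order. Give a step inside a cell length zero, and give a step between cells the resistance between their centers. This is a $(2\rho,6\rho(k-1))$-tour. To prove (23), it remains to show that $k\rho^2\lesssim\operatorname{tr}C$ when $k\ge2$.

For $a\in S$, let $\psi_a$ be harmonic outside $S$, with value one at $a$ and zero on $S\setminus\{a\}$. These functions are nonnegative and sum to one. Eliminating the vertices outside $S$ gives a network with conductances $g_{ab}\ge0$ and unchanged resistances, in which $\mathcal L(\psi_a)=\sum_{b\ne a}g_{ab}$. Foster's identity states that

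$$\sum_{\{a,b\}\subseteq S}g_{ab}R(a,b)=k-1 .$$

Hence $\sum_a\mathcal L(\psi_a)\le2k/\rho$, and at least $k/2$ centers satisfy $\mathcal L(\psi_a)\le4/\rho$.

For such a center, $\psi_a\ge3/4$ within graph distance $\rho/64$ of $a$. There are at least $\rho/64$ such vertices, since another center is at graph distance at least $\rho$. The functions $f_a=(\psi_a-1/2)_+$ thus have disjoint supports and satisfy

$$\|f_a\|^2\ge2^{-10}\rho,\qquad\mathcal L(f_a)\le4/\rho .$$

By (6), $f_a^\top Cf_a/\|f_a\|^2\ge\rho^2/(1+2^{12})$. Summing over these orthogonal functions gives $\operatorname{tr}C\gtrsim k\rho^2$, as required.

## References

[1] S. Kataoka, M. Yasuda, and K. Tanaka, Bayesian reconstruction of missing observations, arXiv:1404.5793 (2014).

[2] S. Kataoka, M. Yasuda, C. Furtlehner, and K. Tanaka, Traffic data reconstruction based on Markov random field modeling, *Inverse Problems* 30 (2014); arXiv:1306.6482.

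[3] C. G. Kaufman and B. A. Shaby, The role of the range parameter for estimation and prediction in geostatistics, *Biometrika* 100 (2013); arXiv:1108.1851.

[4] M. L. Stein, Asymptotically efficient prediction of a random field with a misspecified covariance function, *Ann. Statist.* 16 (1988).

[5] K. Kirchner and D. Bolin, Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces, *Ann. Statist.* 50 (2022); arXiv:2005.08904.

[6] M. J. Urry and P. Sollich, Random walk kernels and learning curves for Gaussian process regression on random graphs, *J. Mach. Learn. Res.* 14 (2013); arXiv:1211.1328.

[7] W. S. Cleveland, Projection with the wrong inner product and its application to regression with correlated errors and linear filtering of time series, *Ann. Math. Statist.* 42 (1971).

[8] X. Zhu, Z. Ghahramani, and J. Lafferty, Semi-supervised learning using Gaussian fields and harmonic functions, *Proc. ICML* (2003).

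[9] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press (2016).

[10] T. M. Cover and P. E. Hart, Nearest neighbor pattern classification, *IEEE Trans. Inform. Theory* 13 (1967).

[11] M. Herbster, G. Lever, and M. Pontil, Online prediction on large diameter graphs, *Advances in Neural Information Processing Systems* 21 (2008).

[12] D. Coppersmith, U. Feige, and J. Shearer, Random walks on regular and irregular graphs, *SIAM J. Discrete Math.* 9 (1996).

[13] B. Bollobás, The isoperimetric number of random regular graphs, *European J. Combin.* 9 (1988).

[14] A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky, and P. Tiwari, The electrical resistance of a graph captures its commute and cover times, *Comput. Complexity* 6 (1996).

[15] J. A. Kelner, J. R. Lee, G. N. Price, and S.-H. Teng, Metric uniformization and spectral bounds for graphs, *Geom. Funct. Anal.* 21 (2011); arXiv:1008.3594.
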